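# THE LEAST DIMENSION OF THE SET OF CALM PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of perturbations $u$ for which the problem of minimizing $f(x)$ subject to $g(x)\in C+u$ is calm is studied for finite-dimensional, level-bounded problems, on open sets where the optimal value is finite. Burke showed that this set is dense. Its least possible Hausdorff dimension is determined here for $f$ locally Lipschitz, $g$ of class $C^s$, $s\ge1$, and $C$ piecewise smooth (for example, closed and convex). The answer is always an integer, and it jumps as $s$ crosses the exponents in the rank form of Sard's theorem. For $m$ equality constraints in $n$ variables and $s<n/m$, every dense $F_\sigma$ subset of a cube occurs. Thus exact penalization can fail for all but countably many right-hand sides in the cube. For equality constraints, the least dimension is also found for linear objectives and for the set of right-hand sides admitting Lagrange multipliers.

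**Key words.** calmness, exact penalization, value function, Hausdorff dimension, Sard's theorem

**AMS subject classifications.** 90C31, 49J52, 28A78, 58C25

**1. Introduction.** Calmness, a notion due to Rockafellar and Clarke [4], is what allows the constraints of a problem to be traded for a finite multiple of their violation. This equivalence was established by Burke [2]. It is therefore of interest to know how many members of the family

$$(\mathcal P_u)\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\in C+u$$

are calm, where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $C\subset\mathbb R^m$ is nonempty and closed. For Lipschitz inequality constraints almost all of them are, in regions where the value is finite [5, §6.4]. For general $C$, Burke [2, Prop. 3.1] obtained a dense set of calm perturbations and noted that this falls short of Clarke's conclusion. We determine, in terms of Hausdorff dimension, exactly how much can be guaranteed between these extremes when $C$ is piecewise smooth. Three definitions are needed. Norms are Euclidean, solutions are global, and $\mathcal H^k$ is Hausdorff measure.

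DEFINITION 1.1. Let $V(u):=\inf\{f(x):g(x)\in C+u\}$. The *calm set*, $\operatorname{calm}V$, consists of the points $u$ at which $V$ is finite and

$$\liminf_{u'\to u}\frac{V(u')-V(u)}{|u'-u|}>-\infty .$$

The same notation is used for other functions.

DEFINITION 1.2. The pair $(f,g)$ is *admissible* if $f$ is locally Lipschitz, $g$ is continuous, and

$$\{x: f(x)\le t,\ \operatorname{dist}(g(x),C)\le t\}\ \text{ is bounded for every } t. \tag{1.1}$$

DEFINITION 1.3. The set $C$ is *piecewise smooth of dimension $d$* if it is the union of a locally finite family of sets $\psi_i(D_i)$, where $D_i\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\psi_i$ is a $C^\infty$ embedding of a neighborhood of $D_i$ into $\mathbb R^m$.

*Remarks.* (1) For an admissible pair, (1.1) implies that $V$ is lower semicontinuous and that every feasible $\mathcal P_u$ has a solution. The proof of [2, Prop. 3.1] uses the semicontinuity of $V$, and that proposition is false without some hypothesis ensuring it; see §5.

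(2) If $u\in\operatorname{calm}V$ and $g$ is continuous, then every solution of $\mathcal P_u$ is, for large $\alpha$, a local minimum of

$$P_{u,\alpha}(x):=f(x)+\alpha\operatorname{dist}(g(x),C+u),$$

by [2, Thm. 1.1 and Prop. 2.2].

(3) Definition 1.3 covers closed convex sets and closed smooth submanifolds of dimension $d$, as well as their finite unions, such as complementarity sets. For a nonlinear program, $d$ is the number of inequality constraints.

For real $s\ge1$, a map is of class $C^s$ if it is of class $C^{\lfloor s\rfloor}$ and, when $s$ is not an integer, its derivatives of order $\lfloor s\rfloor$ are locally Hölder of order $s-\lfloor s\rfloor$. Put

$$\kappa:=\min\bigl\{k\in\{d,\dots,m\}:\ k=m\ \text{ or }\ s(m-k)<n+d-k\bigr\}. \tag{1.2}$$

THEOREM 1.1. *Let $C$ be piecewise smooth of dimension $d$, let $n+d\ge m$, and let $s\ge1$.*

(a) *If $(f,g)$ is admissible, $g$ is of class $C^s$, and $V$ is finite on a nonempty open set $U$, then $\mathcal H^\kappa(U\cap\operatorname{calm}V)>0$.*

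(b) *There are an admissible pair $(f,g)$ of class $C^s$ and a nonempty open set $U$, on which $V$ is finite and continuous, such that $U\cap\operatorname{calm}V$ is a countable union of smooth $\kappa$-dimensional manifolds. Moreover, for $u\in U\setminus\operatorname{calm}V$, no solution of $\mathcal P_u$ is a local minimum of $P_{u,\alpha}$ for any $\alpha\ge0$.*

*Remark.* Nothing is lost by assuming $n+d\ge m$, since otherwise $\mathcal P_u$ is infeasible for almost every $u$ when $g$ is $C^1$. For three equality constraints in nine variables, the theorem gives the following values.

| Smoothness | $1\le s<3$ | $3\le s<4$ | $4\le s<7$ | $s\ge7$ |
|---|---|---|---|---|
| Least dimension of the calm set | 0 | 1 | 2 | 3 |

The earlier results known to us concern the two ends of this scale. Density holds whenever $V$ is lower semicontinuous, by Burke's argument or by Ekeland's principle [6]; see Rockafellar [12] for the connection with multipliers. Conclusions for almost every $u$ come from monotonicity [4], [5] or from Sard's theorem, as in Spingarn and Rockafellar [13].

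The exponents in (1.2) are those at which the values of a given rank become a null set. Their sharpness for that purpose is classical (Whitney [14], Federer [7, 3.4.4], Kaufman [10]). However, a critical value need not be a point where calmness fails, and a rank smaller than $m$ supplies no constraint qualification. Theorem 1.1 shows that such a rank nevertheless forces a calm set of the same dimension, and no more.

Part (a) is proved in §2. In §3 we prove part (b) and characterize the calm sets of equality constrained problems when $s<n/m$. In §4 we show, again for equality constraints, that $\kappa$ is replaced by $\max\{1,\kappa\}$ for nonconstant linear objectives, and by $\min\{m,\kappa+1\}$ if $f$ is $C^1$ and only a Lagrange multiplier is required. The hypotheses are examined in §5.

**2. Rank bounds the calm set from below.** In this section $(f,g)$ is admissible, $g$ is $C^1$, and $C$ is as in Definition 1.3. We use two known theorems.

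(A) A real function on $\mathbb R^\nu$ that is nonincreasing in each variable is Fréchet differentiable almost everywhere [3].

(B) If $G$ is a $C^s$ map from an open subset of $\mathbb R^\nu$ into $\mathbb R^m$ and $0\le j<\min\{\nu,m\}$, then the image of $\{\operatorname{rank}\nabla G\le j\}$ is null for $\mathcal H^{j+(\nu-j)/s}$. This is due to Federer [7, 3.4.3] for integer $s$ and to Moreira [11] in general; see also [8, Thm. 1.1].

Set $\Omega_i:=\mathbb R^n\times D_i$ and $G_i(x,y):=g(x)-\psi_i(y)$. A point $\xi=(x,y)\in\Omega_i$ is a *lifted solution* of $\mathcal P_u$ if $G_i(\xi)=u$ and $f(x)=V(u)$. Its *rank* is that of $\nabla G_i(\xi)$.

DEFINITION 2.1. Let $\pi:\mathbb R^m\to\mathbb R^k$ be the projection onto $k$ of the coordinates, $0\le k\le m$. A set $E\subset\mathbb R^m\times\mathbb R$ is *$\pi$-movable* if there are a closed convex cone $\Gamma\subset\mathbb R^k$ with nonempty interior and constants $L\ge1$, $\eta>0$ with the following property. For all $(u,a)\in E$ and $e\in\Gamma$ with $|e|\le\eta$, there is a $u'$ such that

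$$\pi u'=\pi u+e,\qquad |u'-u|\le L|e|,\qquad V(u')\le a+L|e|. \tag{2.1}$$

PROPOSITION 2.1. *Let $\xi_0\in\Omega_i$ and suppose that $\nabla(\pi G_i)(\xi_0)$ is surjective. Then for every sufficiently small compact neighborhood $\mathcal N$ of $\xi_0$ in $\Omega_i$, the compact set*

$$E(\mathcal N):=\{(G_i(x,y),f(x)):(x,y)\in\mathcal N\}$$

*is $\pi$-movable.*

*Proof.* If $k=0$, take $u'=u$. Otherwise let $\Phi:=\pi G_i$, let $A:=\nabla\Phi(\xi_0)$, and let $R$ be a right inverse of $A$. Choose $\zeta$ and $\mu>0$ such that $e_0:=A\zeta\ne0$ and the closed ball of radius $2\mu$ about $\xi_0+\zeta$ lies in $\Omega_i$. Choose $0<\varepsilon<|e_0|/2$ with $2\varepsilon\|R\|\le\mu$.

Let $\xi\in\Omega_i$, $|\xi-\xi_0|\le\mu$, and $0<\tau\le1$. By convexity,

$$\xi(z):=\xi+\tau(\zeta+Rz)\in\Omega_i\qquad\text{whenever } |z|\le2\varepsilon .$$

Define the continuous map $\Delta$ by

$$\Phi(\xi(z))=\Phi(\xi)+\tau\bigl(e_0+z+\Delta(z)\bigr).$$

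Since $\nabla\Phi$ is continuous, $|\Delta(z)|\le\varepsilon$ for all these $z$ once $|\xi-\xi_0|$ and $\tau$ are small. If $|e_1-e_0|\le\varepsilon$, then $z\mapsto e_1-e_0-\Delta(z)$ maps the ball $|z|\le2\varepsilon$ into itself. Brouwer's theorem gives a fixed point, at which $\Phi(\xi(z))=\Phi(\xi)+\tau e_1$.

Let $\Gamma$ be the cone generated by these vectors $e_1$. For $e=\tau e_1$ we have $\tau\le2|e|/|e_0|$, so $|\xi(z)-\xi|$ is at most a constant multiple of $|e|$. As $f$ and $G_i$ are Lipschitz on bounded subsets of $\Omega_i$, the point $u':=G_i(\xi(z))$ satisfies (2.1). □

The next proof develops Burke's device of minimizing $V$ over a ball of variable radius [2, §3]. We hold $k$ coordinates fixed and differentiate jointly in these coordinates and the radius. We write $u=(w,v)$ with $w=\pi u$, and $\operatorname{gph}V:=\{(u,V(u)):V(u)<\infty\}$.

PROPOSITION 2.2. *Let $U$ be open, and let the $\pi$-movable set $E$ contain a nonempty relatively open subset of $\operatorname{gph}V\cap(U\times\mathbb R)$. Then there are a point $\bar v$ and a nonempty open set $O\subset\mathbb R^k\times(0,\infty)$ such that, for almost every $(w,\rho)\in O$, the minimum of $V(w,\cdot)$ over the ball $|v-\bar v|\le\rho$ is attained at a point $v$ with*

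$$u=(w,v)\in U\cap\operatorname{calm}V\quad\text{and}\quad (u,V(u))\in E.$$

*In particular, $\mathcal H^k(U\cap\operatorname{calm}V)>0$.*

*Proof.* Take a point of the relatively open subset as the origin of $\mathbb R^m\times\mathbb R$, and let $\bar v=0$. Since $V$ is lower semicontinuous at $0$, there is a $\delta\in(0,\eta)$ such that $B:=\{|w|\le\delta,\ |v|\le\delta\}$ lies in $U$ and

$$u\in B,\ V(u)\le\delta\quad\Longrightarrow\quad(u,V(u))\in E. \tag{2.2}$$

The convex cone $\Lambda:=\{(e,\sigma):e\in\Gamma,\ L|e|\le\sigma\}$ has nonempty interior in $\mathbb R^{k+1}$. On $O:=\{(w,\rho)\in\operatorname{int}\Lambda:\rho<\delta\}$ define

$$\theta(w,\rho):=\min\{V(w,v):|v|\le\rho\}.$$

Applying (2.1) at $(0,0)$ with $e=w$ gives $\theta(w,\rho)\le\rho<\delta$. By (2.2), every minimizing point $u=(w,v)$ therefore satisfies $(u,V(u))\in E$.

Now let $(e,\sigma)\in\Lambda$ and $(w+e,\rho+\sigma)\in O$. Then $|e|\le\sigma<\eta$, and (2.1) applied at $(u,V(u))$ gives

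$$\theta(w+e,\rho+\sigma)\le\theta(w,\rho)+\sigma .$$

Choose a basis of $\mathbb R^{k+1}$ from $\Lambda$. In the corresponding coordinates, $\theta(w,\rho)-\rho$ is nonincreasing in each variable on every closed box in $O$. It extends from the box to $\mathbb R^{k+1}$ with this property by truncation of the coordinates. Hence $\theta$ is differentiable almost everywhere in $O$, by (A).

Let $(w,\rho)$ be a point of differentiability and $u=(w,v)$ a minimizing point. There is an $\alpha$ such that, for all $u'=(w',v')$ near $u$,

$$V(u')\ge\theta(w',\rho+|v'-v|)\ge\theta(w,\rho)-\alpha|u'-u|=V(u)-\alpha|u'-u|.$$

Thus $u\in\operatorname{calm}V$.

Finally, $\pi(U\cap\operatorname{calm}V)\times\mathbb R$ contains almost all of $O$, so $\pi(U\cap\operatorname{calm}V)$ is not $\mathcal H^k$-null. Since $\pi$ is Lipschitz, neither is $U\cap\operatorname{calm}V$. □

Different solutions may call for different projections $\pi$. A category argument on the graph of $V$ selects a single one.

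PROPOSITION 2.3. *Let $U$ be open and let $u_0\in U$ with $V(u_0)$ finite. If every lifted solution of $\mathcal P_{u_0}$ has rank at least $k$, then $\mathcal H^k(U\cap\operatorname{calm}V)>0$.*

*Proof.* Let $Z$ be the set of points $(u,V(u))\in\operatorname{gph}V$ for which $\mathcal P_u$ has a lifted solution of rank less than $k$. We first check that $Z$ is closed in $\operatorname{gph}V$.

Suppose $(u_l,V(u_l))\to(u,V(u))$, with lifted solutions $(x_l,y_l)\in\Omega_{i_l}$ of rank less than $k$. By (1.1) the $x_l$ are bounded, and hence so are the points $\psi_{i_l}(y_l)=g(x_l)-u_l$. By local finiteness we may pass to a subsequence along which $i_l$ is constant and $(x_l,y_l)$ converges. The limit is a lifted solution of $\mathcal P_u$ of rank less than $k$.

Consequently $T:=(\operatorname{gph}V\setminus Z)\cap(U\times\mathbb R)$ is open in $\operatorname{gph}V$, and it contains $(u_0,V(u_0))$. Since the epigraph of $V$ is closed,

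$$\operatorname{gph}V=\operatorname{epi}V\setminus\bigcup_{l\ge1}\bigl(\operatorname{epi}V+(0,1/l)\bigr)$$

is a $G_\delta$ set. Thus $T$ is a Baire space.

The points of rank at least $k$ in the sets $\Omega_i$ are covered by countably many neighborhoods $\mathcal N$ from Proposition 2.1, each with its own projection onto $k$ coordinates. The compact sets $E(\mathcal N)$ cover $T$, so one of them contains a nonempty open subset of $T$. Proposition 2.2 completes the proof. □

*Proof of Theorem* 1.1(a). Every lifted solution has rank at least $d$, so Proposition 2.3 applies if $\kappa=d$. If $\kappa>d$, put $j:=\kappa-1$. By (1.2),

$$j+\frac{n+d-j}{s}\le m.$$

By (B), the values taken by the countably many maps $G_i$ at points of rank at most $j$ form a Lebesgue null set. Choose $u_0\in U$ outside this set and apply Proposition 2.3 with $k=\kappa$. □

**3. Problems with a prescribed calm set.** We first construct a function with a given calm set and then realize it as a value function. The function is a series of Takagi–van der Waerden type; the subdifferential of the classical series is computed in [9]. For the two-sided pointwise Lipschitz condition on the line, a related characterization by $F_\sigma$ sets is given in [1, Lemma 2.4 and Thm. 3.35].

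PROPOSITION 3.1. *For every dense $F_\sigma$ set $S\subset\mathbb R^q$ there is a bounded function $W\ge0$ on $\mathbb R^q$, Hölder continuous of every order $\beta\in(0,1)$, with $\operatorname{calm}W=S$.*

*Proof.* Write $S$ as an increasing union of closed sets $S_i$. By adjoining locally finite subsets of $S$, we may assume that $\operatorname{dist}(\cdot,S_i)\le2^{-i^2}$. Put

$$W(y):=\sum_{i\ge1}3^i\operatorname{dist}(y,S_i).$$

This function is bounded, and

$$|W(y)-W(y')|\le\sum_i3^i\min\{|y-y'|,2^{-i^2}\}\le|y-y'|^\beta\sum_i3^i2^{-(1-\beta)i^2}.$$

If $y\in S_i$, the terms of index at least $i$ are nonnegative and vanish at $y$, while the remaining terms are Lipschitz. So $y\in\operatorname{calm}W$.

If $y\notin S$, let $y_i$ be a nearest point of $S_i$. Then $y_i\ne y$, $y_i\to y$, and

$$W(y)-W(y_i)\ge\Bigl(3^i-\sum_{l<i}3^l\Bigr)|y-y_i|\ge\tfrac12\,3^i|y-y_i| .$$

So $y\notin\operatorname{calm}W$. □

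The map $h$ below follows the nested cube constructions of Whitney [14] and Kaufman [10]. We add an objective that has $W$ as its value function. We also use redundant digits, so that a failure of calmness is visible near every solution.

PROPOSITION 3.2. *Let $q\ge1$ and $1\le s<N/q$, and let $W:\mathbb R^q\to\mathbb R$ be Hölder continuous of every order in $(0,1)$. There are a compact set $K\subset\mathbb R^N$ and $C^s$ maps $F:\mathbb R^N\to\mathbb R$ and $h:\mathbb R^N\to\mathbb R^q$, with $F$ coercive and $h$ bounded, such that:*

(i) *$\min\{F(z):h(z)=y\}=W(y)$ for all $y\in[0,1]^q$;*

(ii) *if $h(z)=y$, $F(z)=W(y)$, and $y_i\to y$, then there are $z_i\to z$ such that, for large $i$, $h(z_i)=y_i$ and $F(z_i)\le W(y_i)+O(|y_i-y|)$;*

(iii) *$\nabla h=0$ on $K$, and $h(\mathbb R^N\setminus K)$ lies in a countable union of line segments.*

*Proof.* Fix $\beta\in(sq/N,1)$. For an integer $b\ge2$ put

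$$\ell:=\lceil(b+2)^{q/N}\rceil,\qquad \lambda:=1/(3\ell).$$

Since $\lambda^{-s}=O(b^{sq/N})$, we can fix $b$ so large that

$$b^{-\beta}\lambda^{-s}<1. \tag{3.1}$$

Call the elements of $\mathcal A:=\{-1,0,\dots,b\}^q$ *digits*, and call those in $\{0,\dots,b-1\}^q$ *standard*.

Divide $Q:=[0,1]^N$ into $\ell^N$ equal cubes and assign a different one to each digit $e$. Let $T_e$ be the homothety of ratio $\lambda$ taking $Q$ to a cube concentric with the one assigned to $e$. Fix a $C^\infty$ function $\varphi$ with values in $[0,1]$, equal to $1$ on $Q$ and supported in the concentric cube of side $2$. For a word $\omega=e_1\cdots e_j$ of length $|\omega|=j\ge0$ set

$$T_\omega:=T_{e_1}\circ\cdots\circ T_{e_j},\qquad Q_\omega:=T_\omega(Q),\qquad\varphi_\omega:=\varphi\circ T_\omega^{-1}.$$

The functions $\varphi_\omega$ of a given length have disjoint supports, and $\operatorname{supp}\varphi_{\omega e}\subset\operatorname{int}Q_\omega$. The points of

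$$K:=\bigcap_j\bigcup_{|\omega|=j}Q_\omega$$

correspond bijectively to infinite sequences of digits.

Let $H$ be a Hölder constant of $W$ for the order $\beta$, and fix $c>H(b\sqrt q)^\beta$. For $\omega=e_1\cdots e_j$ define

$$y_\omega:=\sum_{i\le j}b^{-i}e_i,\qquad p_\omega:=\sum_{\substack{i\le j\\ e_i\text{ nonstandard}}}b^{-i},\qquad t_\omega:=W(y_\omega)+p_\omega+c\,b^{-\beta j}.$$

Let $\chi\ge0$ be a coercive $C^\infty$ function vanishing on $Q$, and put

$$h:=\sum_{\omega,e}(y_{\omega e}-y_\omega)\varphi_{\omega e},\qquad F:=\chi+t_\emptyset+\sum_{\omega,e}(t_{\omega e}-t_\omega)\varphi_{\omega e}.$$

In both series the coefficients with $|\omega|=j$ are $O(b^{-\beta j})$. Because the supports are disjoint, the sum of these terms has derivatives of order $i$ of size $O(b^{-\beta j}\lambda^{-ij})$. Interpolating between the orders $\lfloor s\rfloor$ and $\lfloor s\rfloor+1$, we find that its $C^s$ norm is $O(b^{-\beta j}\lambda^{-sj})$. By (3.1) both series converge in the $C^s$ norm. In particular $h$ is bounded and $F$ is coercive. Each $\varphi_{\omega e}$ is constant near each point of $K$, so $\nabla h=0$ on $K$.

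If $z\in K$ has digits $e_1,e_2,\dots$, the series telescope to

$$h(z)=\sum_ib^{-i}e_i,\qquad F(z)=W(h(z))+\sum_{e_i\text{ nonstandard}}b^{-i}. \tag{3.2}$$

If $z\notin Q$, then $h(z)=0$ and $F(z)>W(0)$. If $z\in Q\setminus K$, let $\omega$ be the longest word with $z\in Q_\omega$, and let $j=|\omega|$. For some digit $e$ and some $\mu\in[0,1]$,

$$(h(z),F(z))=(1-\mu)(y_\omega,t_\omega)+\mu(y_{\omega e},t_{\omega e}).$$

This proves (iii). Since $|y_{\omega e}-y_\omega|\le\sqrt q\,b^{-j}$, it also gives

$$F(z)-W(h(z))\ge c\,b^{-\beta(j+1)}-H(\sqrt q\,b^{-j})^\beta>0 .$$

Hence $F\ge W\circ h$, with equality exactly at the points of $K$ whose digits are all standard. Every $y\in[0,1]^q$ has a standard expansion, and (i) follows.

In (ii), the point $z$ lies in $K$ and has only standard digits. Given $y'\ne y$ near $y$, choose $j\ge1$ with $b^{-j-1}<|y'-y|\le b^{-j}$, and let $\omega$ consist of the first $j-1$ digits of $z$. Then

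$$b^j(y'-y_\omega)\in[-1,b+1]^q=\mathcal A+[0,1]^q .$$

Thus $y'=h(z')$ for some $z'\in K\cap Q_\omega$ whose digits are standard except possibly the $j$th. We have $|z'-z|\le\sqrt N\lambda^{j-1}$, and (3.2) gives

$$F(z')\le W(y')+b^{-j}\le W(y')+b|y'-y| .$$

This proves (ii). □

It follows that, below the first threshold, nothing can be added to Burke's conclusion except the Borel class.

PROPOSITION 3.3. *Let $C=\{0\}$, $n\ge m$, $s\ge1$, and $U=(0,1)^m$. Consider the sets $U\cap\operatorname{calm}V$ arising from admissible pairs of class $C^s$ with $V$ finite on $U$. If $s<n/m$, these are precisely the dense $F_\sigma$ subsets of $U$. If $s\ge n/m$, none of them is countable.*

*Proof.* Density and the last assertion follow from Theorem 1.1(a). The set $U\cap\operatorname{calm}V$ is the union over $l\ge1$ of the sets

$$\{u\in U: V(u')\ge V(u)-l|u'-u|\text{ whenever }|u'-u|<1/l\},$$

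which are closed in $U$ by lower semicontinuity.

Conversely, let $s<n/m$ and let $S$ be a dense $F_\sigma$ subset of $U$. Apply Proposition 3.1 to $S\cup(\mathbb R^m\setminus U)$, and take $(f,g):=(F,h)$ from Proposition 3.2 with $N=n$ and $q=m$. □

*Proof of Theorem* 1.1(b). Put $r:=\kappa-d$, $q:=m-\kappa$, and $N:=n-r$. If $q\ge1$, then $sq<N$ by (1.2), and we take $W$, $F$, $h$ from Propositions 3.1 and 3.2 with $S=\mathbb Q^q$. If $q=0$, we omit $h$ and take $F(z)=|z|^2$ and $W=0$.

Locally $C$ is a finite union of closed pieces, so some piece $\psi_i(D_i)$ contains a nonempty relatively open subset of $C$. This subset meets $\psi_i(\operatorname{int}D_i)$. Hence $C$ is a smooth $d$-dimensional manifold near one of its points. After a rigid motion we may assume that, for $(v,w)\in\mathbb R^{m-d}\times\mathbb R^d$ with $|v|,|w|<\delta$,

$$(v,w)\in C\iff v=\gamma(w),$$

where $\gamma$ is $C^\infty$ and $\gamma(0)=0$.

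For $x=(z,\zeta)\in\mathbb R^N\times\mathbb R^r$ define

$$f(x):=F(z)+|\zeta|^2,\qquad g(x):=\varepsilon\,(h(z),\arctan\zeta,0),$$

where $\arctan$ acts coordinatewise and $\varepsilon>0$ is so small that $|g|<\delta/2$. The pair is of class $C^s$, and it is admissible because $f$ is coercive.

For $u=(v,w)$ with $|u|<\delta/2$, write

$$\varepsilon^{-1}(v+\gamma(-w))=(y,\sigma)\in\mathbb R^q\times\mathbb R^r .$$

The map $u\mapsto(y,\sigma,w)$ is a diffeomorphism onto a neighborhood of $0$. Let $U$ be the preimage of a small cube $(0,\tau)^m$ in this neighborhood, with $\tau<1$. For $u\in U$ the constraint reads $h(z)=y$, $\arctan\zeta=\sigma$. Therefore

$$V(u)=W(y)+|\tan\sigma|^2 .$$

Calmness is unaffected by diffeomorphisms and by the addition of smooth functions. So $U\cap\operatorname{calm}V=\{u\in U:y\in\mathbb Q^q\}$, a countable union of manifolds of dimension $m-q=\kappa$.

Finally, let $u\in U\setminus\operatorname{calm}V$ and let $x=(z,\zeta)$ solve $\mathcal P_u$. Then $h(z)=y$ and $F(z)=W(y)$. Choose $y_i\to y$ with $(W(y_i)-W(y))/|y_i-y|\to-\infty$, and let $x_i:=(z_i,\zeta)$ with $z_i$ from Proposition 3.2(ii). Then $x_i\to x$ and $\operatorname{dist}(g(x_i),C+u)\le\varepsilon|y_i-y|$. For each $\alpha\ge0$ and all large $i$,

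$$P_{u,\alpha}(x_i)-P_{u,\alpha}(x)\le W(y_i)-W(y)+O(|y_i-y|)<0 .\qquad □$$

**4. Linear objectives and Lagrange multipliers.** In this section $C=\{0\}$, $n\ge m$, and $\kappa$ is given by (1.2) with $d=0$. The pair $(f,g)$ is admissible, $f$ is $C^1$, $g$ is $C^s$, and $V$ is finite on the nonempty open set $U$. In this setting the objective may be counted toward the rank.

PROPOSITION 4.1. *Let $1\le k\le m$. If for some $u_0\in U$ we have $\operatorname{rank}\nabla(f,g)\ge k$ at every solution of $\mathcal P_{u_0}$, then $\mathcal H^k(U\cap\operatorname{calm}V)>0$.*

*Proof.* Repeat the proof of Proposition 2.3, defining $Z$ by the rank of $\nabla(f,g)$. At a point where this rank is at least $k$, there are two possibilities. Either $\operatorname{rank}\nabla g\ge k$, or $\nabla(f,\pi g)$ is surjective for a projection $\pi$ onto $k-1$ coordinates. In the second case apply Proposition 2.1 with this $\pi$, taking $\mathcal N$ so small that $\nabla(f,\pi g)$ is surjective throughout $\mathcal N$.

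If the category argument selects a set $E(\mathcal N)$ of the first kind, we conclude as before. Suppose it selects one of the second kind, and let $(w,\rho)\in O\subset\mathbb R^k$ and $u=(w,v)$ be as in Proposition 2.2. Then $(u,V(u))=(g(x),f(x))$ for some $x\in\mathcal N$. By surjectivity there are points $x'$ arbitrarily near $x$ with $\pi g(x')=w$ and $f(x')<f(x)$. This contradicts the minimality of $v$ unless $|v-\bar v|=\rho$.

Hence the image of $U\cap\operatorname{calm}V$ under the Lipschitz map $(w,v)\mapsto(w,|v-\bar v|)$ contains almost all of $O$. □

PROPOSITION 4.2. *Let $k:=\max\{1,\kappa\}$. If $f$ has no critical points, then $\mathcal H^k(U\cap\operatorname{calm}V)>0$. There is an example with $f$ linear and nonconstant in which $U\cap\operatorname{calm}V$ has dimension $k$.*

*Proof.* The bound follows from Theorem 1.1(a) if $\kappa\ge1$, and from Proposition 4.1 if $\kappa=0$.

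For the example put $q:=m-k$ and $N:=n-k$. If $q\ge1$, then $sq<N$ by (1.2), because $k\ge\kappa$ and $s\ge1$. Choose $W$, $F$, $h$ for these $q$ and $N$ as in the proof of Theorem 1.1(b). For $(z,\zeta)\in\mathbb R^N\times\mathbb R^k$ let

$$f(z,\zeta):=\zeta_1,\qquad g(z,\zeta):=(h(z),\ \zeta_1-F(z),\ \zeta_2,\dots,\zeta_k).$$

The inequalities $f\le t$ and $|g|\le t$ imply $F(z)\le2t$, and so bound first $z$ and then $\zeta$. Thus the pair is admissible. On $U=(0,1)^m$ we have $V(y,w)=W(y)+w_1$, so $U\cap\operatorname{calm}V=U\cap(\mathbb Q^q\times\mathbb R^k)$. □

Let $\mathcal M$ be the set of $u$ for which some solution $x$ of $\mathcal P_u$ admits a Lagrange multiplier, that is, $\nabla f(x)$ is a linear combination of the gradients $\nabla g_i(x)$.

PROPOSITION 4.3. *Let $k:=\min\{m,\kappa+1\}$. Then $\mathcal H^k(U\cap\mathcal M)>0$. There is an example with $f$ convex and quadratic in which $U\cap\mathcal M$ has dimension $k$.*

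*Proof.* If $u\in\operatorname{calm}V$, each solution $x$ locally minimizes $f+\alpha|g-u|$ for some $\alpha$. Then $\nabla f(x)$ vanishes on the kernel of $\nabla g(x)$. Thus $\operatorname{calm}V\subset\mathcal M$. For $\kappa=m$ the bound now follows from Theorem 1.1(a), and $f(x)=|x|^2$ with $g$ a coordinate projection is an example.

Let $\kappa<m$. If Proposition 4.1 applies with $k=\kappa+1$, the bound follows. Otherwise, for every $u\in U$, the problem $\mathcal P_u$ has a solution $x$ with $\operatorname{rank}\nabla(f,g)(x)\le\kappa$. As in the proof of Theorem 1.1(a), for almost every $u$ we also have $\operatorname{rank}\nabla g(x)\ge\kappa$. The two ranks are then equal, so $\mathcal M$ contains almost all of $U$, and the bound again follows.

For the example take $h$ and $K$ from Proposition 3.2 with $q=m-\kappa$, $N=n-\kappa$, and $W=0$. Fix $z_0\notin K$ and let

$$f(z,\zeta):=|z-z_0|^2,\qquad g(z,\zeta):=(h(z),\zeta),\qquad U:=(0,1)^m .$$

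The pair is admissible and $V$ is finite on $U$. No point with $z\in K$ admits a multiplier, since there $\nabla h(z)=0$ and $\nabla_zf\ne0$. Hence $\mathcal M\subset h(\mathbb R^N\setminus K)\times\mathbb R^\kappa$, which has dimension at most $\kappa+1$ by Proposition 3.2(iii). □

**5. The hypotheses cannot be dropped.** Three examples show the role of the assumptions in Theorem 1.1(a).

*Level-boundedness.* Let $n=m=1$ and $C=\{0\}$, and list the rationals without repetition as $r_1,r_2,\dots$. Choose $g\in C^\infty(\mathbb R)$ equal to $r_j$ on $I_j:=[2j,2j+1]$. Choose $f\in C^\infty(\mathbb R)$ vanishing off these intervals, with minimum $-1+1/j$ on $I_j$. Then $g$ is onto, $V(r_j)=-1+1/j$, and $V=0$ at the irrationals. So $V$ is bounded and every $\mathcal P_u$ has a solution, but

$$\liminf_{u'\to u}V(u')=-1<V(u)\qquad\text{for every }u .$$

The calm set is empty. This is a counterexample to [2, Prop. 3.1] as stated. That proposition is valid once $V$ is assumed lower semicontinuous.

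*Lipschitz continuity of the objective.* Let $n=m$, $C=\{0\}$, $g(x)=x$, and $f=W$, with $W$ from Proposition 3.1 for $S=\mathbb Q^m$. Here $\kappa=m$ and $f$ is Hölder of every order less than one, yet the calm set is countable.

*Piecewise smoothness of $C$.* Let $m\ge2$ and take $W$ for $S=\mathbb Q^{m-1}$. Let $C:=\{(v,w)\in\mathbb R^{m-1}\times\mathbb R:w\ge W(-v)\}$, $n=1$, $f(x)=x$, and $g(x)=(0,x)$. The pair is linear and admissible, and $C$ is homeomorphic to a half-space. But $V(v,w)=W(v)+w$, so the calm set is $\mathbb Q^{m-1}\times\mathbb R$, of dimension one. Thus for general closed sets $d$ cannot be read as the Hausdorff or topological dimension of $C$.

When $\kappa=m$, Theorem 1.1(a) gives only positive measure in each open set on which $V$ is finite, which is less than Clarke obtains for inequality constraints. When $\kappa<m$, part (b) shows that even positive measure can fail and that the dimension $\kappa$ cannot be raised.
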